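# Differentially Private Decentralized Optimization under Communication Budgets: Near-Minimax Error on Every Graph in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private optimization over a network is limited both by noise and by how often the agents may communicate. We determine the best error under both limits for Lipschitz convex losses, smooth or not, with a public strongly convex regularizer. To this end we introduce the *cut deficit* $\Psi$, the value of a linear program built from the graph and the communication budget. Let $n$ agents hold $m$ records each in dimension $d$, let the whole transcript be $\rho$-zero-concentrated differentially private, and assume $\sigma^2=d/(\rho m^2)\le1$. For every connected graph and every convex budget large enough to connect it, the normalized minimax error in high dimension is $\sigma^2/n+\Psi$, up to factors polylogarithmic in $n/\sigma$ in the error and in the budget. A single-baton relay algorithm, DP-MURAL, attains the upper bound. The lower bound requires $d\ge\mathrm{poly}(n/\sigma)(\rho+\ln 2m)$. It covers every protocol that follows a data-independent schedule or passes a single baton, with arbitrary local computation and arbitrary message length. Without privacy, such protocols reach zero error with $n-1$ messages. The result applies in particular to total communication and to the privacy leakage frequency of relay algorithms.

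## I. Introduction

In decentralized optimization, agents fit a common model by exchanging messages with their neighbors. These messages can reveal individual records, so they are randomized to satisfy differential privacy. Accuracy then depends on two resources: the privacy budget, and the number of times each edge or agent may be used.

Much is known about each resource. For agents connected to a server, [2] identifies the optimal private error and [3] reaches it in fewer rounds. The work [3] compares its round count with a bound for non-private zero-respecting methods, and leaves a lower bound for private algorithms open. Existing private lower bounds restrict the oracle [4], count bits [5], treat non-interactive protocols [6], or concern combinatorial tasks [7]. Without privacy, [8] gives optimal round counts for span methods on worst-case graphs, and [9] studies running time under bandwidth limits. Token and asynchronous methods [10], [11] count individual messages. On general graphs their guarantees are of order at least $n\sqrt\kappa$, where $\kappa$ is the condition number.

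Wang, Guo, Yang and Shi [1] brought the two resources together. They defined the privacy leakage frequency (PLF) as the largest number of activations of an agent, and designed the relay algorithm DP-RECAL to keep both PLF and communication small. However, their counts suppress the condition number and come without lower bounds. It remained unknown what error a given privacy budget and a given amount of communication can buy on a given graph.

In this paper, we answer that question for Lipschitz convex losses with a strongly convex regularizer. We assume $\sigma\le1$ and a budget that can connect the graph. Up to polylogarithmic factors, the error in high dimension is the sum of two terms. The first depends on privacy and not on the graph. The second, the cut deficit, depends on the graph and not on the privacy level. We highlight three aspects.

- The lower bound makes no span, oracle or message-length assumption. It holds for all scheduled and all single-baton protocols. Privacy itself forces information to cross each cut many times.
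- A single baton attains the bound, so relay communication is near-optimal in this class on every graph.
- A square grid needs essentially the same communication and PLF as a complete graph. For $n\le\kappa\le n/\sigma^2$, both reach the privacy-limited error, up to logarithms, with $\tilde O(\sqrt{n\kappa})$ messages. A ring needs about $n\sqrt\kappa$.

*Organization:* Section II gives the model, the cut deficit and the main theorem. Section III constructs DP-MURAL, and Section IV proves its convergence. Section V proves its privacy and the lower bounds. Section VI counts communication and PLF and works out examples. Section VII concludes. Two longer proofs are in the appendices.

*Notations:* $C$ and $c$ are positive absolute constants that may change from line to line. For a vector $u$ and an index set $A$, $u(A)=\sum_{i\in A}u_i$. The edges leaving a vertex set $S$ form $\partial S$. The norm is Euclidean, $\mathrm{TV}$ is total variation distance, and $\mathrm{prox}_{\gamma r}(y)=\arg\min_x\{\gamma r(x)+\frac12\|x-y\|^2\}$.

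## II. Problem Formulation

### A. Optimization model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ agents. Each agent holds $m$ records, which we identify with their loss functions. The problem is

$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x)+r(x),\qquad f_i=\frac1m\sum_{t=1}^mf_{i,t}.\tag{1}$$

**Assumption 1.** Each record $f_{i,t}:\mathbb R^d\to\mathbb R$ is convex, $G$-Lipschitz and $L$-smooth, where $L=\infty$ means that no smoothness is required. The function $r$ is public, proper, closed and $\mu$-strongly convex.

We rescale so that $G=\mu=1$. The smoothness constant is then $\kappa=L/\mu\in(0,\infty]$, and errors are in units of $G^2/\mu$.

### B. Communication and threat model

A protocol sends finitely many messages along edges, after which one agent announces an output $\hat x$. Each message, and the output, is an arbitrary measurable function of its author's records, private randomness and received messages, and of public randomness. We allow two kinds of protocol.

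- In a *scheduled* protocol, public randomness determines the senders, the receivers and the announcing agent.
- In a *relay* protocol, one agent holds a baton. It either announces the output or sends a message to a neighbor of its choice, who becomes the holder. Public randomness determines the first holder.

This covers synchronous methods with a preset number of rounds, randomized gossip, and token methods with adaptive routes. It excludes event-triggered schemes, in which silence carries information.

The adversary sees the *transcript*, which consists of the public randomness, all messages with their endpoints, and the output. This includes the eavesdropper of [1].

The *load* of a protocol is the vector in $\mathbb R_+^{\mathcal E}$ of expected numbers of messages on the edges. A *budget* is a nonempty compact convex set $\mathcal B\subset\mathbb R_+^{\mathcal E}$ that is closed under decreasing coordinates. A protocol obeys $\mathcal B$ if its load lies in $\mathcal B$ for every input. Two examples are

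$$\mathcal B^{\rm comm}_M=\{b:b(\mathcal E)\le M\},\qquad \mathcal B^{\rm plf}_T=\{b:b(\partial\{i\})\le T\text{ for all }i\}.$$

In DP-RECAL every pass of the baton is an activation. Its PLF is therefore half the largest number of messages at an agent, up to rounding. The budget $\mathcal B_T^{\rm plf}$ charges every pass in the same way.

We call $b$ *connected* if $b(\partial S)\ge1$ for all $\emptyset\ne S\subsetneq\mathcal V$.

### C. Differential privacy

**Definition 1** ([12]). A protocol is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) if the following holds for any two inputs that differ in one record. For every $a>1$, the Rényi divergence of order $a$ between the two transcript laws is at most $a\rho$.

**Proposition 1** ([12]). Adding $\mathcal N(0,s^2I)$ to a query of sensitivity $\Delta$ is $\Delta^2/(2s^2)$-zCDP. These parameters add under adaptive composition and are preserved by post-processing. A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$. Changing $k$ records changes its law by at most $k^2\rho$ in Kullback–Leibler divergence.

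**Assumption 2.** $\sigma^2:=d/(\rho m^2)\le1$.

We write $\Lambda=\lceil\log_2(n/\sigma^2)\rceil$. The minimax error is

$$\mathrm{Err}(\mathcal B)=\sup_r\ \inf_{\text{protocol}}\ \sup_{\text{records}}\ \mathbb E\,[F(\hat x)-\min F],$$

where the infimum is over the $\rho$-zCDP scheduled or relay protocols that obey $\mathcal B$.

### D. Proposal of the cut deficit

Consider a group $A$ of agents behind a cut $\partial S$ that is crossed at most $q$ times. We will show that this group can cause an error of order $(|A|/(nq))^2$, unless the losses are too smooth. The following measure adds up such contributions.

> **Cut deficit.** A *test* is a triple $\tau=(A,S,q)$ with $\emptyset\ne A\subseteq S\subset\mathcal V$, $|S|\le n/2$, and an integer $q\ge1$ such that $q^2\le\kappa|A|/n$. Its value is $\psi_\tau=(|A|/(nq))^2$. It is *active* for $b$ if $q\ge b(\partial S)$. Define
> $$\Psi(b)=\min\{u(\mathcal V):u\in\mathbb R_+^{\mathcal V},\ u(A)\ge\psi_\tau\text{ for all active tests}\},$$
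> and $\Psi(\mathcal B)=\min_{b\in\mathcal B}\Psi(b)$.

For each pair $(A,S)$ only the least active $q$ matters. Hence this is a finite linear program, and $\Psi$ takes finitely many values on $\mathcal B$. It does not increase when the cut weights $b(\partial S)$ increase.

Call $w\ge0$ a *packing* if $\sum_{\tau:\,i\in A}w_\tau\le1$ for every agent $i$. Linear programming duality gives

$$\Psi(b)=\max\Big\{\sum_\tau w_\tau\psi_\tau:\ w\text{ is a packing of active tests}\Big\}.\tag{2}$$

**Theorem 1.** Suppose that Assumptions 1 and 2 hold, and let the budget $\mathcal B$ contain a connected vector.

(i) $\mathrm{Err}(C\Lambda^4\mathcal B)\le\Psi(\mathcal B)+C\Lambda^3\sigma^2/n$. This bound is attained by a relay protocol whose baton carries $O(\Lambda)$ vectors.

(ii) If

$$d\ge C(n/\sigma)^5\big(\rho+\ln(mn/\sigma)\big),\tag{3}$$

then $\mathrm{Err}(\mathcal B)\ge c\,\big(\Psi(\mathcal B)+\sigma^2/n\big)$.

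Since $d=\sigma^2\rho m^2$, condition (3) holds for any fixed $n,\sigma,\rho$ once $m$ is large. Theorem 1 is proved in Section VI by combining Theorems 2–5.

**Remark 1.** The term $\Psi$ does not involve $\rho$, but it is present only because of privacy. Without privacy, the agents could send their records up a spanning tree and solve (1) exactly with $n-1$ messages.

## III. DP-MURAL

In this section, we construct a differentially private multiscale relay algorithm (DP-MURAL). Assumptions 1 and 2 are in force from now on. Fix a connected $b$ and an optimal $u$ in the definition of $\Psi(b)$.

### A. Algorithm construction

First, each agent smooths its loss by an amount that the network can support. Put

$$\ell_i=\max\Big\{\frac1n,\ \min\Big\{\frac\kappa n,\ \frac1{n^2u_i+\sigma^2}\Big\}\Big\},\qquad \ell=\sum_i\ell_i,\qquad p_i=\frac{\ell_i}\ell.$$

Then $1\le\ell\le n/\sigma^2$. If $\ell_i\ge\kappa/n$, let $h_i=f_i/n$. Otherwise let $h_i$ be the Moreau envelope

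$$h_i(x)=\min_y\Big\{\frac{f_i(y)}n+\frac{\ell_i}2\|y-x\|^2\Big\}.$$

In both cases $h_i$ is convex, $\ell_i$-smooth and $1/n$-Lipschitz. Write $h=\sum_ih_i$.

**Lemma 1.** We have $0\le\frac1n\sum_if_i-h\le\frac12(\Psi(b)+\sigma^2/n)$. Moreover, $\sum_{i\in S}\ell_i\le C\Lambda\,b(\partial S)^2$ whenever $1\le|S|\le n/2$.

*Proof:* The envelope of a $1/n$-Lipschitz function lies below it by at most $1/(2n^2\ell_i)$. When the envelope is used, this is at most $\frac12(u_i+\sigma^2/n^2)$. Summing gives the first claim.

Let $q=\lceil b(\partial S)\rceil$, and order $S$ by increasing $u_i$. Let $i$ be the $k$-th agent and let $A$ consist of the first $k$ agents. If $q^2>\kappa k/n$, then $\kappa/n<q^2/k$. Otherwise $(A,S,q)$ is an active test, so $ku_i\ge u(A)\ge k^2/(nq)^2$, that is, $1/(n^2u_i)\le q^2/k$. In both cases $\ell_i\le1/n+q^2/k$. Sum over $k$ and use $1\le q\le2b(\partial S)$. ∎

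We minimize $h+r$ in $\Lambda$ epochs. Let $K=2^J$ be the least power of two with $K\ge9(J+1)\sqrt\ell$. Then $K\le18J\sqrt\ell$ and $J\le C\Lambda$. For the *levels* $j=0,\dots,J$, put

$$\theta_j=\frac{2^{-j}}{\sum_{t=0}^J2^{-t}}\in[2^{-j-1},2^{-j}],\qquad\alpha=\frac1{4\sqrt\ell},\qquad\gamma=\frac1{2\ell\alpha}.$$

An epoch starts from a point $x^0\in\operatorname{dom}r$, with $x^k=z^k=x^0$ for $k\le0$. Let $k_j=2^j\lfloor k/2^j\rfloor$. Denote by $\bar x_j^k$ and $\bar z_j^k$ the averages of $x^t$ and $z^t$ over $k_j-2^j<t\le k_j$. For $k=0,\dots,K-1$, the iteration is

$$\begin{aligned}y^k&=\sum_j\theta_j\big((1-\alpha)\bar x_j^k+\alpha\bar z_j^k\big),\\ z^{k+1}&=\mathrm{prox}_{\gamma r}\Big(\sum_j\theta_j\bar z_j^k-\gamma\sum_jg_j^k\Big),\\ x^{k+1}&=(1-\alpha)\sum_j\theta_j\bar x_j^k+\alpha z^{k+1}.\end{aligned}\tag{4}$$

To describe $g_j^k$, set $y_0^k=y^k$ and $y_j^k=\bar x_j^k$ for $j\ge1$. Define

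$$\Delta_{ij}^k=\nabla h_i(y_j^k)-\nabla h_i(y_{j+1}^k)\quad(j<J),\qquad\Delta_{iJ}^k=\nabla h_i(y_J^k).$$

These vectors satisfy $\sum_{i,j}\Delta_{ij}^k=\nabla h(y^k)$, and $\Delta_{ij}^k$ changes only when $2^j$ divides $k$. At those times the baton makes a *level-$j$ tour* to compute an estimate $g_j^k$ of $\sum_i\Delta_{ij}^k$. The estimate is reused until the next such tour.

### B. Decentralized implementation via relay communication

A *routed tree* is a tree on the vertex set $\mathcal V$, together with a simple path $P_a$ of $\mathcal G$ joining the ends of each tree edge $a$. We root it at a centroid, so that the set $S_a$ of agents below $a$ has $|S_a|\le n/2$. The next lemma is Räcke's theorem [13] in the form we need.

**Lemma 2.** There is a distribution over routed trees such that, for every $e\in\mathcal E$,

$$\mathbb E\sum_{a:\,e\in P_a}b(\partial S_a)\le C\ln n\cdot b_e.$$

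*Proof:* Delete the edges with $b_e=0$; the graph stays connected. Every $n$-point metric is dominated by a random tree metric on the same points that stretches each distance by at most $C\ln n$ in expectation [14], [15].

Apply this to the shortest-path metric of arbitrary edge lengths $y_e>0$. Some dominating tree metric $d_{\mathcal T}$ then satisfies $\sum_eb_ed_{\mathcal T}(e)\le C\ln n\sum_eb_ey_e$. Routing its edges along shortest paths gives

$$\sum_ey_e\sum_{a:\,e\in P_a}b(\partial S_a)\le\sum_ad_{\mathcal T}(a)\,b(\partial S_a)=\sum_eb_e\,d_{\mathcal T}(e).$$

There are finitely many routed trees, so the claim follows from the minimax theorem. ∎

A level-$j$ tour selects agent $i$ with probability

$$\pi_{ij}=\min\{1,\ \max\{2^j/K,\ 4^{j+3}p_i\}\}.$$

It uses fresh public randomness as follows.

1. Draw a routed tree from Lemma 2. Place the agents along $[0,1)$ in depth-first preorder, giving agent $i$ an interval of length $p_i$.
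2. Cut $[0,1)$ into cells of length $\chi_j=2^j/(4^{j+3}K)$. The agents with $p_i\le\chi_j$ whose intervals start in the same cell form a *group*. Every other agent is a group by itself.
3. Select each group $U$ independently, with the probability $\pi_U=\pi_{ij}$ that its members share.
4. Draw an end agent from the distribution $p$. Take the smallest subtree containing the current holder, the end agent and the selected agents. Then take a spanning tree of the union of its paths $P_a$.
5. Move the baton through this spanning tree from the holder to the end agent, visiting every vertex and using each edge at most twice.

The first holder is also drawn from $p$. A group formed within a cell has $p(U)\le2\chi_j$. Hence every group satisfies

$$\pi_U=1\quad\text{or}\quad\pi_U\ge32\cdot4^jp(U).\tag{5}$$

### C. Differential privacy

In one epoch, agent $i$ is selected at level $j$ an expected $\nu_{ij}=K\pi_{ij}/2^j\ge1$ times. As in [1], its noise depends on a local counter. At its $t$-th selection at level $j$ in epoch $s$, the agent draws

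$$\varepsilon_i\sim\mathcal N\Big(0,\ \frac{\varsigma_s^2(\nu_{ij}+t)^2}{d\,\nu_{ij}}I\Big),\qquad\varsigma_s^2=24(J+1)\Big(\frac32\Big)^{\Lambda-s}\frac{\sigma^2}{n^2}.\tag{6}$$

The baton accumulates

$$g_j^k=\sum_{i\text{ selected}}\frac{\Delta_{ij}^k+\varepsilon_i}{\pi_{ij}}.\tag{7}$$

> **Algorithm 1: DP-MURAL**
>
> 1. Set $x^0=\arg\min r$.
> 2. For each epoch $s=1,\dots,\Lambda$:
>    - For $k=0,\dots,K-1$, make a level-$j$ tour for every $j\le J$ with $2^j\mid k$, computing (7). The holder then performs (4).
>    - Replace $x^0$ by $\frac1K\sum_{k=1}^Kx^k$.
> 3. Output $\hat x=x^0$.

The baton carries the estimates $g_j^k$, the averages and their running sums. These are $O(\Lambda)$ vectors in total.

### D. Discussion

The iteration combines nested variance reduction [16], the pull toward a snapshot used in Katyusha [17], and a mixture of delayed proximal centers as in [18]. Two further choices serve the present problem.

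The first is to select whole groups. If agents were selected independently with probability $4^{j+3}p_i$, level $0$ would involve only $O(K)$ of them per epoch. For $K\ll n$, too few agents would share the noise. Groups give $\nu_{ij}\ge1$ for everyone, and they are cheap to visit because they are contiguous in the tree.

The second is to smooth each agent separately. Example 3 shows the gain over a common smoothing parameter.

The algorithm knows the graph, and it evaluates local proximal maps exactly when it smooths. We do not address the offline cost of computing $u$.

## IV. Convergence Analysis

In this section, we bound the error of the gradient estimates and then the progress of one epoch. Define

$$\xi_j^k=g_j^k-\sum_i\Delta_{ij}^k,\qquad D_j^k=h(\bar x_j^k)-h(y^k)-\langle\nabla h(y^k),\bar x_j^k-y^k\rangle\ge0.$$

**Lemma 3.** Given the history before the tour that produces it, $\xi_j^k$ has mean zero. In epoch $s$,

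$$\sum_j\frac{\mathbb E\|\xi_j^k\|^2}{2\ell\theta_j}\le\frac34\sum_j\theta_j\,\mathbb ED_j^k+\frac{10(J+1)n\varsigma_s^2K}\ell.$$

*Proof:* Unbiasedness follows from (7). The sampling error and the Gaussian noise are uncorrelated, so we treat them separately.

The sampling error vanishes at level $J$, where all $\pi_{iJ}=1$. For $j<J$, by (5) and the Cauchy–Schwarz inequality, its conditional second moment is

$$\sum_U\Big(\frac1{\pi_U}-1\Big)\Big\|\sum_{i\in U}\Delta_{ij}^k\Big\|^2\le\frac\ell{32\cdot4^j}\sum_i\frac{\|\Delta_{ij}^k\|^2}{\ell_i}.$$

Convexity and smoothness give

$$\|\nabla h_i(x)-\nabla h_i(y)\|^2\le2\ell_i\big(h_i(x)-h_i(y)-\langle\nabla h_i(y),x-y\rangle\big).$$

Inserting $\nabla h_i(y^k)$ into $\Delta_{ij}^k$, we obtain $\sum_i\|\Delta_{ij}^k\|^2/\ell_i\le4(D_j^k+D_{j+1}^k)$ on every sample path. Since $4^{-j}\le4\theta_j^2$ and $\theta_j=2\theta_{j+1}$, sampling contributes at most

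$$\sum_{j<J}\frac{\theta_j}4\,\mathbb E(D_j^k+D_{j+1}^k)\le\frac34\sum_j\theta_j\,\mathbb ED_j^k.$$

Now let $X$ count the earlier selections of agent $i$ at level $j$ in this epoch. Its mean and variance are at most $\nu_{ij}$, so $\mathbb E(\nu_{ij}+1+X)^2\le10\nu_{ij}^2$. The Gaussian part of $\xi_j^k$ therefore has second moment at most

$$\sum_i\frac{10\varsigma_s^2\nu_{ij}}{\pi_{ij}}=\frac{10n\varsigma_s^2K}{2^j}.$$

Divide by $2\ell\theta_j\ge\ell2^{-j}$ and sum over $j$. ∎

Let $\Gamma(x)=(h+r)(x)-\min(h+r)$.

**Lemma 4.** The output $x^+$ of epoch $s$ satisfies

$$\mathbb E\Gamma(x^+)\le\tfrac12\mathbb E\Gamma(x^0)+720(J+1)^2n\varsigma_s^2.$$

*Proof:* See Appendix A. ∎

**Theorem 2.** Under Assumptions 1 and 2, DP-MURAL with a connected $b$ satisfies

$$\mathbb E[F(\hat x)-\min F]\le\tfrac12\Psi(b)+C\Lambda^3\sigma^2/n.$$

*Proof:* Since $h$ is $1$-Lipschitz and $r$ is $1$-strongly convex, $\Gamma(\arg\min r)\le\frac12$. Lemma 4 and (6) give

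$$\mathbb E\Gamma(\hat x)\le2^{-\Lambda}+C(J+1)^3\frac{\sigma^2}n\sum_{s=1}^\Lambda\Big(\frac34\Big)^{\Lambda-s}\le C\Lambda^3\frac{\sigma^2}n.$$

Add the smoothing error from Lemma 1. ∎

## V. Privacy Analysis

In this section, we verify the privacy of DP-MURAL and then show what privacy costs any protocol.

**Theorem 3.** Under Assumptions 1 and 2, DP-MURAL is $\rho$-zCDP for every fixed value of its public randomness.

*Proof:* Replacing one record changes $f_i/n$ by a $2/(nm)$-Lipschitz function. This moves the minimizer that defines the Moreau envelope by at most $2/(nm\ell_i)$. With or without smoothing, $\nabla h_i$ therefore changes by at most $2/(nm)$, and $\Delta_{ij}^k$ has sensitivity at most $4/(nm)$.

The transcript is a function of the released vectors $\Delta_{ij}^k+\varepsilon_i$, and the public randomness fixes their noise variances. By Proposition 1, the releases of agent $i$ cost at most

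$$\sum_s\sum_j\frac{8\rho\sigma^2}{n^2\varsigma_s^2}\sum_{t\ge1}\frac{\nu_{ij}}{(\nu_{ij}+t)^2}\le\sum_{s=1}^\Lambda\frac\rho3\Big(\frac23\Big)^{\Lambda-s}\le\rho.$$

Given the earlier releases, those of the other agents do not depend on the records of agent $i$. ∎

The lower bounds use $r=\frac12\|\cdot\|^2$ and the standard *product form* of a transcript. The next author is determined by the transcript so far. Hence, if the datasets are drawn independently, the density of the transcript is a product of $n$ factors, and the $i$-th factor depends only on the distribution of the $i$-th dataset. Each argument below involves finitely many datasets, so common dominating measures exist.

**Lemma 5.** If $d\ge4\rho$, then $\mathrm{Err}(\mathcal B)\ge\sigma^2/(64n)$ for every budget $\mathcal B$.

Bounds of this order are known [2]. We include a short proof for our model.

*Proof:* Let $k=\lfloor\sigma m/2\rfloor\ge\sigma m/4$. Draw $z_1,\dots,z_n$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Agent $i$ has $k$ records equal to $-\langle z_i,\cdot\rangle$, and its other records are zero. The minimizer of $F$ is $\frac k{mn}\sum_iz_i$.

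Let $\Pi$ be the transcript. By Proposition 1, $I(z_i;\Pi)\le k^2\rho\le d/4$. The coordinates of $z_i$ are independent, so Pinsker's inequality applied to each gives

$$\mathbb E\big\|\mathbb E[z_i\mid\Pi]\big\|^2\le\frac2d\,I(z_i;\Pi)\le\frac12.$$

By the product form, the $z_i$ remain independent given $\Pi$. The error is thus at least $\frac12\big(\frac k{mn}\big)^2\frac n2\ge\sigma^2/(64n)$. ∎

For the cut deficit, we need to show that a private agent cannot single out one item among many decoys, even if all its records contain that item. We use a construction in the style of fingerprinting codes [19], [20].

A *table* has $H$ slots. Each slot holds a uniform item from a finite set and a uniform rank in $\{0,\dots,m\}$, all independent. Record $t$ contains the items of rank at least $t$. To *plant* an item $z$, overwrite a uniformly chosen slot with item $z$ and rank $m$. A *blank* table instead has the rank of a uniformly chosen slot set to $0$.

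**Lemma 6.** For every $\eta\in(0,1)$ there is an $H\ge2$, with $\ln H\le C(\rho+\ln(2m/\eta))$, such that the following holds. Suppose that an agent's $t$-th record depends on a table only through the items of record $t$, and that everything else in the input is independent of the table and of $z$. Let $P_z$ and $P_\emptyset$ be the transcript laws of a $\rho$-zCDP protocol with $z$ planted and with a blank table. Then, for uniform $z$,

$$\mathbb E_z\mathrm{TV}(P_z,P_\emptyset)\le\eta.$$

*Proof:* Put $\delta=\eta/(2m)$ and $\epsilon=2\rho+\ln(1/\delta)$. The protocol is $(\epsilon,\delta)$-differentially private by Proposition 1.

Fix the items in all slots. Let $P_{s,t}$ be the transcript law given that slot $s$ has rank $t$. A uniform $z$ has the same law as the item it overwrites. By convexity, it therefore suffices to bound $\frac1H\sum_s\mathrm{TV}(P_{s,m},P_{s,0})$.

Fix $t\ge1$ and draw all ranks uniformly. Let $I$ be the set of slots of rank $t$ or $t-1$, and give them the signs $e_s=1$ and $e_s=-1$, respectively. Choose functions $g_s$ with values in $[-1,1]$ whose means under $P_{s,t}$ and $P_{s,t-1}$ differ by $2\mathrm{TV}(P_{s,t},P_{s,t-1})$. Then $W=\sum_{s\in I}e_sg_s(\Pi)$ satisfies

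$$\mathbb EW=\frac2{m+1}\sum_s\mathrm{TV}(P_{s,t},P_{s,t-1}).$$

Redraw the ranks on $I$ uniformly from $\{t-1,t\}$, and run the protocol again to obtain $\Pi'$. Only record $t$ has changed. Let $W'=\sum_{s\in I}e_sg_s(\Pi')$, with the original signs. Given $I$ and $\Pi'$, these signs are independent and uniform, so $\mathbb EW'^2\le\mathbb E|I|$. Since $|W|\le|I|$, privacy gives

$$\mathbb EW\le e^\epsilon\,\mathbb EW'_++\delta\,\mathbb E|I|\le e^\epsilon\sqrt{\mathbb E|I|}+\delta\,\mathbb E|I|.$$

Substitute $\mathbb E|I|=2H/(m+1)$ and sum over $t$. This yields

$$\frac1H\sum_s\mathrm{TV}(P_{s,m},P_{s,0})\le m\big(\delta+e^\epsilon\sqrt{m/H}\big).$$

The choice $H=\lceil4m^3e^{2\epsilon}/\eta^2\rceil$ makes the right side at most $\eta$. ∎

**Theorem 4.** Under Assumptions 1 and 2 and condition (3), every budget satisfies $\mathrm{Err}(\mathcal B)\ge c\,(\Psi(\mathcal B)+\sigma^2/n)$.

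*Proof:* See Appendix B. ∎

The hard instance splits a quadratic chain between the two sides of each cut, as in [21], [22]. Each link of the chain is then hidden in a table. By Lemma 6, a side cannot use its next link until the other side has revealed the previous one. The problem thus becomes a form of pointer chasing [23], which [7] applied to local privacy.

## VI. Communication and PLF

In this section, we count the messages of DP-MURAL, complete the proof of Theorem 1, and evaluate the cut deficit on several graphs.

**Theorem 5.** Under Assumptions 1 and 2, DP-MURAL with a connected $b$ has load at most $C\Lambda^4b$. If $b$ is also integral, the algorithm can be modified to send at most $C\Lambda^4b_e$ messages on each edge $e$ in every run. The modification remains $\rho$-zCDP and at most doubles the error bound.

*Proof:* Fix the routed tree of a level-$j$ tour. A tree edge $a$ is used only if $S_a$ contains the starting holder, the end agent or a selected agent.

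The agents of $S_a$ occupy an interval of length $p(S_a)$, which meets at most $p(S_a)/\chi_j+2$ cells. The starting holder and the end agent have law $p$, independently of the tree. By a union bound, $a$ is used with probability at most

$$\min\{1,4^{j+4}p(S_a)\}+2^{j+1}/K.$$

An epoch has $K/2^j$ tours at level $j$. Summing two geometric series gives $\sum_{j\ge0}2^{-j}\min\{1,4^jy^2\}\le4y$ for $y>0$. With Lemma 1, it follows that

$$\sum_j\frac K{2^j}\Big(\min\{1,4^{j+4}p(S_a)\}+\frac{2^{j+1}}K\Big)\le64K\sqrt{p(S_a)}+2(J+1)\le C\Lambda^{3/2}b(\partial S_a).$$

All tours draw their trees from the same distribution. By Lemma 2, the load on $e$ is at most $C\Lambda^{5/2}b_e$ per epoch. There are $\Lambda$ epochs, which proves the first claim.

Now let $b$ be integral. Edges with $b_e=0$ are never used, and every other edge has $\Lambda^4b_e\ge\log_2n$. A tour uses an edge at most twice. The odd-numbered tours are independent of one another, and so are the even-numbered tours. By Chernoff's bound and a union bound, all counts are at most $C\Lambda^4b_e$ with probability at least $\frac12$.

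Condition the public randomness on this event. Theorem 3 still applies, and the mean of the nonnegative error at most doubles. ∎

*Proof of Theorem 1:* Let $b$ be the sum of a minimizer of $\Psi$ over $\mathcal B$ and a connected vector in $\mathcal B$. Then $b\in2\mathcal B$ is connected and $\Psi(b)\le\Psi(\mathcal B)$. Theorems 2, 3 and 5 give (i), and Theorem 4 gives (ii). ∎

The PLF of [1] is a realized count rather than an expected one. Controlling it costs one more logarithm.

**Corollary 1.** For $\mathcal B^{\rm comm}_M$ and $\mathcal B^{\rm plf}_T$, Theorem 1(i) holds with the budget obeyed in every run, provided that $\Lambda^4$ is replaced by $\Lambda^5$.

*Proof:* We use Karger's sampling theorem [24]. If all cuts have weight at least $C\ln n$, independent unbiased rounding of the weights to adjacent integers keeps all cuts within a factor $1\pm\frac12$ with positive probability.

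Applied to a multiple of the vector $b$ above, this gives an integral $b'$ with $b(\partial S)\le b'(\partial S)\le C\ln n\cdot b(\partial S)$ for all $S$. Thus $b'$ is connected and $\Psi(b')\le\Psi(b)$. Both budgets are determined by the cuts $\partial\{i\}$, so it remains to apply Theorem 5 to $b'$. ∎

The following lemma evaluates $\Psi$ on many graphs.

**Lemma 7.** Let $t>0$.

(a) If $b(\partial S)\ge t\sqrt{|S|/n}$ whenever $|S|\le n/2$, then $\Psi(b)\le t^{-2}$. If moreover $t^2>\kappa$, then $\Psi(b)=0$.

(b) Let $t^2\le\kappa$. If disjoint sets $S_k$ of size at most $n/2$ satisfy $\max\{1,\lceil b(\partial S_k)\rceil\}\le t\sqrt{|S_k|/n}$, then $\Psi(b)\ge t^{-2}\sum_k|S_k|/n$.

*Proof:* In (a), every active test has $q^2\ge t^2|A|/n$. Hence $u_i=1/(nt^2)$ is feasible, and no test is active if $t^2>\kappa$. For (b), give weight one in (2) to each test $(S_k,S_k,\max\{1,\lceil b(\partial S_k)\rceil\})$. ∎

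In the first two examples, let $T\ge4$ and $M=nT/2$, so that $\mathcal B_T^{\rm plf}\subseteq\mathcal B_M^{\rm comm}$. The conclusions hold for both budgets.

**Example 1 (Complete graph and square grid).** On any graph, if $b(\mathcal E)\le M$, then at least half of the agents have $b(\partial\{i\})\le2T$. Lemma 7(b) applies to these singletons with $t=3T\sqrt n$, provided that $t^2\le\kappa$.

On the complete graph, take $b_e=T/(n-1)$. On the grid, take $b_e=T/4$ and use $|\partial S|\ge\sqrt{|S|}$ for $|S|\le n/2$ [25]. In both cases Lemma 7(a) applies with $t=T\sqrt n/4$. Thus $\Psi=\Theta(1/(nT^2))$ for $T\le c\sqrt{\kappa/n}$, and $\Psi=0$ for $T\ge C\sqrt{\kappa/n}$.

**Example 2 (Circular graph).** The choice $b_e=T/2$ satisfies Lemma 7(a) with $t=T$. Conversely, if $b(\mathcal E)\le M$, some arc of $\lfloor n/2\rfloor$ agents has boundary weight at most $T$. Lemma 7(b) applies to it with $t=4T$, provided that $t^2\le\kappa$. Thus $\Psi=\Theta(1/T^2)$ for $T\le c\sqrt\kappa$, and $\Psi=0$ for $T>\sqrt\kappa$.

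Table I collects the consequences for $\kappa\ge n$, with $\kappa_*=\min\{\kappa,n/\sigma^2\}$. A polylogarithmic multiple of each entry suffices for error $O(\Lambda^3\sigma^2/n)$. Under (3), a budget smaller than the entry by a factor $t\ge C$, still with $T\ge4$, forces error $\Omega(t^2\sigma^2/n)$.

**Table I. Budgets needed to reach the privacy-limited error, up to logarithms**

| Graph | PLF | Communication |
|---|---|---|
| Complete | $\sqrt{\kappa_*/n}$ | $\sqrt{n\kappa_*}$ |
| Square grid | $\sqrt{\kappa_*/n}$ | $\sqrt{n\kappa_*}$ |
| Circular | $\sqrt{\kappa_*}$ | $n\sqrt{\kappa_*}$ |

**Example 3 (Clique with a tail).** Let $\kappa=\infty$ and $M\ge2n$. Attach a path of $R\le n/4$ agents to one vertex of a clique of $n-R$ agents. We claim that

$$\Psi(\mathcal B_M^{\rm comm})=\Theta\Big(\frac{n+R^4/n^2}{M^2}\Big).$$

The singletons of Example 1 give the lower bound $cn/M^2$. Some edge in the inner half of the path has weight at most $2M/R$ and cuts off at least $R/2$ agents. This gives the lower bound $cR^4/(nM)^2$.

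For the upper bound, put weight $M/(2R)$ on each path edge and $M/(2n)$ on each clique edge at the attachment vertex. Consider an active test in which $A$ has $k$ clique agents. Whether or not $S$ contains the attachment vertex, $q\ge kM/(4n)$, and $q\ge M/(8R)$ if $A$ meets the path. Hence $u_i=32/M^2$ on the clique and $u_i=128R^3/(nM)^2$ on the path is feasible.

A tail of length up to $n^{3/4}$ therefore changes $\Psi$ by only a constant factor. If all $u_i$ had to be equal, the term $R^4/n^2$ would grow to at least order $R^3/n$.

## VII. Conclusion

We have characterized the minimax error of private decentralized optimization on every connected graph, for Lipschitz convex losses with a strongly convex regularizer. For $\sigma\le1$, for budgets that can connect the graph, and in the dimensions given by (3), the error is $\sigma^2/n+\Psi$ up to polylogarithmic factors in the error and the budget. A single baton attains this error. No scheduled or relay protocol does substantially better, whatever it computes and however long its messages are.

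The logarithmic factors and the exponent in (3) have not been optimized. The lower bound does not cover low dimensions, event-triggered protocols, or adversaries that see only part of the transcript. Finally, DP-MURAL is sequential, and the best latency compatible with its communication counts remains open.

## Appendix A: Proof of Lemma 4

Let $x^*$ minimize $h+r$. Fix $k$ and drop it from the notation. Write $z=z^{k+1}$ and $\bar z=\sum_j\theta_j\bar z_j$.

Since $x^{k+1}-y=\alpha(z-\bar z)$, smoothness and Jensen's inequality give

$$h(x^{k+1})\le h(y)+\alpha\langle\nabla h(y),z-\bar z\rangle+\frac{\ell\alpha^2}2\sum_j\theta_j\|z-\bar z_j\|^2.$$

By (4), $\alpha(x^*-\bar z)=(1-\alpha)\sum_j\theta_j(\bar x_j-y)+\alpha(x^*-y)$. Therefore

$$h(y)+\alpha\langle\nabla h(y),x^*-\bar z\rangle\le(1-\alpha)\sum_j\theta_j\big(h(\bar x_j)-D_j\big)+\alpha h(x^*).$$

Convexity gives $r(x^{k+1})\le(1-\alpha)\sum_j\theta_jr(\bar x_j)+\alpha r(z)$. Since $\alpha/(2\gamma)=\ell\alpha^2$, the optimality condition of the proximal step gives

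$$\begin{aligned}&\alpha\Big(r(z)-r(x^*)+\Big\langle\nabla h(y)+\sum_j\xi_j,\ z-x^*\Big\rangle\Big)\\&\qquad\le\ell\alpha^2\sum_j\theta_j\big(\|\bar z_j-x^*\|^2-\|z-x^*\|^2-\|z-\bar z_j\|^2\big).\end{aligned}$$

By Young's inequality,

$$-\alpha\langle\xi_j,z-x^*\rangle\le-\alpha\langle\xi_j,\bar z_j-x^*\rangle+\frac{\ell\alpha^2\theta_j}2\|z-\bar z_j\|^2+\frac{\|\xi_j\|^2}{2\ell\theta_j}.$$

The point $\bar z_j$ is fixed before the tour that produces $\xi_j$. Hence the first term on the right has mean zero, even though $\xi_j$ is reused.

Combine these inequalities. The terms $\|z-\bar z_j\|^2$ cancel. Since $1-\alpha\ge\frac34$, Lemma 3 removes the terms $D_j$. Using $\ell\alpha^2=\frac1{16}$, we obtain

$$\begin{aligned}\mathbb E\Gamma(x^{k+1})\le{}&(1-\alpha)\sum_j\theta_j\,\mathbb E\Gamma(\bar x_j^k)+\frac{10(J+1)n\varsigma_s^2K}\ell\\&+\frac1{16}\sum_j\theta_j\,\mathbb E\big(\|\bar z_j^k-x^*\|^2-\|z^{k+1}-x^*\|^2\big).\end{aligned}\tag{8}$$

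Each level-$j$ average is used for $2^j$ iterations. Since $\Gamma$ is convex and nonnegative,

$$\sum_{k=0}^{K-1}\Gamma(\bar x_j^k)\le2^j\Gamma(x^0)+\sum_{k=1}^K\Gamma(x^k).$$

The same bound holds for $\|\cdot-x^*\|^2$ along the sequence $z^k$. Now sum (8) over $k$, using $\theta_j2^j\le1$ and $\|x^0-x^*\|^2\le2\Gamma(x^0)$. This gives

$$\alpha\sum_{k=1}^K\mathbb E\Gamma(x^k)\le\frac98(J+1)\,\mathbb E\Gamma(x^0)+\frac{10(J+1)n\varsigma_s^2K^2}\ell.$$

Divide by $\alpha K\ge\frac94(J+1)$, and use $K\le18J\sqrt\ell$ and Jensen's inequality. ∎

## Appendix B: Proof of Theorem 4

**Step 1: One packing for the whole budget.** Every packing satisfies

$$\sum_\tau w_\tau\frac{|A|}n\le1.\tag{9}$$

Let $\bar q=\lceil\sqrt n/\sigma\rceil$. By (9), the tests with $q>\bar q$ contribute at most $\sigma^2/n$ to (2), and we discard them. For a packing $w$ of the remaining tests, active or not, put

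$$\Phi(w,b)=\sum_\tau w_\tau\psi_\tau\Big(1-\frac{b(\partial S)}{2q}\Big).$$

By (2), $\max_w\Phi(w,b)\ge\frac12(\Psi(b)-\sigma^2/n)$ for every $b$. The function $\Phi$ is affine in each argument. By the minimax theorem, there is a single packing $w$ with

$$\Phi(w,b)\ge\tfrac12\big(\Psi(\mathcal B)-\sigma^2/n\big)\qquad\text{for all }b\in\mathcal B.\tag{10}$$

The function $\Phi(w,\cdot)$ and the packing constraints depend on $w$ through $1+|\mathcal E|+n\le n^2$ linear forms. By Carathéodory's theorem for cones, we may assume that $w$ is supported on at most $n^2$ tests.

**Step 2: The instance.** Take $H$ from Lemma 6 with $\eta=\sigma^2/(8n\bar q)^2$, and let $d_0=\lceil(n/\sigma^2)^2\ln H\rceil$. For each test $\tau=(A,S,q)$ in the support of $w$, put

$$N=8q,\qquad\lambda=\frac{q^2}2,\qquad\beta^2=\frac{w_\tau}{8N}\Big(\frac{|A|}n\Big)^2.$$

Reserve for this test its own blocks of variables $x_0,\dots,x_N\in\mathbb R^{d_0}$. All tests together need at most $9n^2\bar qd_0$ coordinates, which (3) provides.

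Draw $v_0,\dots,v_N$ independently and uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$, independently across tests. The items of *link* $k\in\{1,\dots,N\}$ are the vectors in $\{\pm d_0^{-1/2}\}^{2d_0}$. Its *true item* is $(v_{k-1},-v_k)$. For a set $Z$ of items, define

$$\varphi_k(x;Z)=\max_{g\in\beta\operatorname{conv}(Z\cup\{0\})}\Big\{\langle g,(x_{k-1},x_k)\rangle-\frac{\|g\|^2}{4\lambda}\Big\}.$$

This function is convex, $2\lambda$-smooth and $\sqrt2\beta$-Lipschitz.

Each agent in $A$ has a table for every odd link. Each agent outside $S$ has a table for every even link. Every table has its true item planted, and the tables are otherwise independent. Let $Z_{ikt}$ be the set of items in record $t$ of agent $i$'s table for link $k$. The test contributes to $f_{i,t}$ the function

$$\begin{cases}\dfrac n{|A|}\Big(\sum_{k\text{ odd}}\varphi_k(x;Z_{ikt})-\beta\langle v_0,x_0\rangle\Big),&i\in A,\\[2mm]\dfrac n{n-|S|}\sum_{k\text{ even}}\varphi_k(x;Z_{ikt}),&i\notin S,\\[2mm]0,&i\in S\setminus A.\end{cases}$$

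Each record is the sum of these contributions over the tests.

We check Assumption 1. Different tests use disjoint coordinates, and so do different links of the same parity. The smoothness constant on the blocks of a test is therefore at most $2\lambda n/|A|\le\kappa$.

A test contributes at most $4N\beta^2(n/|A|)^2=w_\tau/2$ to the squared Lipschitz constant if $i\in A$. It contributes at most $4N\beta^2\le w_\tau|A|/(4n)$ if $i\notin S$. By the packing constraint and (9), the total is at most $1$. These bounds hold for arbitrary tables, including blank ones.

**Step 3: A reference problem.** Let $F^\circ$ be the objective obtained by keeping only the true items. Every $Z_{ikt}$ contains its true item, so $F\ge F^\circ$.

On the blocks of one test, define $\omega>0$ by $2\cosh\omega-2=1/\lambda$, so that $\omega\le\sqrt2/q$. Let $t_k$ be proportional to $\cosh((N+\frac12-k)\omega)$, with $\sum_{k=0}^Nt_k=\beta$. Then $\lambda(t_{k-1}-2t_k+t_{k+1})=t_k$ and $t_{N+1}=t_N$. Hence, for $1\le k\le N$,

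$$s_k:=\lambda(t_{k-1}-t_k)=\sum_{j=k}^Nt_j\in(0,\beta).$$

Define $x^\circ$ by $x_k^\circ=t_kv_k$, with zeros on unused coordinates. At $x^\circ$, the maximizer in link $k$ of $F^\circ$ is $g_k=s_k(v_{k-1},-v_k)$. With $s_0=\beta$ and $s_{N+1}=0$, the $k$-th block of $\nabla F^\circ(x^\circ)$ is $(t_k-s_k+s_{k+1})v_k=0$. So $x^\circ$ minimizes $F^\circ$.

Since $t_0/t_N\le e^{N\omega}\le e^{12}$, every $t_k$ is at least $c\beta/N$. Therefore

$$\sum_{k=4q+1}^Nt_k^2\ge c\,\frac{\beta^2}N\ge c\,w_\tau\psi_\tau.\tag{11}$$

Next we bound the effect of the decoys at $x^\circ$. The concave function maximized in $\varphi_k$ has gradient $\frac12(t_{k-1}+t_k)(v_{k-1},v_k)$ at $g_k$. This gradient is orthogonal to the true item. The decoys thus raise $\varphi_k(x^\circ)$ by at most

$$\beta\,\frac{t_{k-1}+t_k}2\,\max_{z\in Z_{ikt}}\langle z,(v_{k-1},v_k)\rangle.$$

The inner product is zero for the true item. For each decoy it is sub-Gaussian with variance proxy $2/d_0$. Hence the maximum has mean at most $2\sqrt{\ln H/d_0}\le2\sigma^2/n$.

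Sum over links and tests, using $\sum_\tau\beta^2\le\frac12$. This gives $\mathbb E[F(x^\circ)-F^\circ(x^\circ)]\le\sigma^2/n$. By strong convexity of $F^\circ$,

$$\mathbb E[F(\hat x)-\min F]\ge\mathbb E[F^\circ(\hat x)-F(x^\circ)]\ge\tfrac12\mathbb E\|\hat x-x^\circ\|^2-\frac{\sigma^2}n.\tag{12}$$

**Step 4: Few crossings do not reveal the end of a chain.** Fix a $\rho$-zCDP protocol obeying $\mathcal B$, a test, and the vectors of all other tests. Call $S$ the odd side and $\mathcal V\setminus S$ the even side. Let $X$ be the number of messages on $\partial S$.

The transcript can be arranged in at most $2X+2$ *phases*, possibly empty, where phase $t$ is written by the side of the same parity as $t$. The output counts as written by its author. For a relay protocol, use the order of execution. For a scheduled protocol, cut the schedule after each message on $\partial S$. Within a piece, no message depends on a message of the other side from that piece, so we may list the odd side first. In both cases the transcript so far determines the next author.

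Fix $v=(v_0,\dots,v_N)$. For $s,s'\in\{0,\dots,N\}$ of opposite parity, let $P[s,s']$ be the transcript law for the following input. The side with the parity of $s$ has its links up to $s$ planted and its later links blank. The other side does the same with $s'$. The actual law is $P[N-1,N]$.

We first claim that

$$\mathbb E_v\,\mathrm{TV}\big(P[s,s'],P[s-2,s']\big)\le n\eta\qquad\text{if }s\ge s'+3.\tag{13}$$

The law $P'=P[s-2,s']$ involves neither $v_{s-1}$ nor $v_s$. The true item of link $s$ is therefore uniform and independent of the rest of this input. Let $P^{(i)}$ be the law obtained by planting it at agent $i$ only. Lemma 6 gives $\mathbb E_v\mathrm{TV}(P^{(i)},P')\le\eta$.

Let $R_i$ be the ratio of the densities of $P^{(i)}$ and $P'$. By the product form, the corresponding ratio for $P[s,s']$ is $\prod_iR_i$. Hence

$$\mathrm{TV}(P[s,s'],P')=\mathbb E_{P'}\Big(1-\prod_iR_i\Big)_+\le\sum_i\mathbb E_{P'}(1-R_i)_+=\sum_i\mathrm{TV}(P^{(i)},P'),$$

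which proves (13).

Given the earlier phases, the law of phase $t$ depends only on the planting of its own side. Denote its conditional density by $Q_s^t$ when that side is planted up to $s$. Define a sub-probability measure $Q$ on the first $4q$ phases by using, in phase $t$, the density

$$\min\{Q_s^t:\ s=t,t+2,\dots,\ s\le N\}.$$

On these phases, $Q$ is dominated both by $P[N-1,N]$ and by $P[4q-1,4q]$. The distance between these two laws is thus at most the mass that $Q$ loses. In phase $t$ it loses at most

$$\sum_{s=t+2,\,t+4,\,\dots}\int\mathrm{TV}(Q_s^t,Q_{s-2}^t)\,dQ,$$

where the integral is over the earlier phases.

On those earlier phases, $Q\le P[s-2,t-1]$. For any two joint laws, the mean distance between their conditional laws, taken under either marginal, is at most twice the distance between the joint laws. Each integral is therefore at most $2\,\mathrm{TV}(P[s,t-1],P[s-2,t-1])$.

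There are at most $(4q)^2$ pairs $(t,s)$. By (13), the total loss has mean at most $32q^2n\eta\le\sigma^2/n$ over $v$.

Under $P[4q-1,4q]$, the transcript is independent of $v_k$ for every $k>4q$. Hence the joint law of $v$ and the first $4q$ phases is within $\sigma^2/n$ of a law with this independence.

**Step 5: The error.** Let $\bar b$ be the load averaged over the random instance. It lies in $\mathcal B$ by convexity. Let $E$ be the event that the protocol ends within $4q$ phases. By Markov's inequality,

$$\mathbf P(E)\ge\mathbf P(X<2q)\ge1-\frac{\bar b(\partial S)}{2q}.$$

Fix $k>4q$. Under the comparison law of Step 4, symmetry of $v_k$ shows that $\langle\hat x_k,v_k\rangle\le0$ with probability at least $\frac12$ given $E$. Under the actual law, it follows that

$$\mathbf P\big(\langle\hat x_k,v_k\rangle\le0\big)\ge\frac12\Big(1-\frac{\bar b(\partial S)}{2q}\Big)-\frac{2\sigma^2}n.$$

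On this event, $\|\hat x_k-t_kv_k\|^2\ge t_k^2$. Sum over $k>4q$ and over the tests. By (9) and (11),

$$\mathbb E\|\hat x-x^\circ\|^2\ge c\,\Phi(w,\bar b)-C\sigma^2/n.$$

Together with (10) and (12), this gives

$$\mathrm{Err}(\mathcal B)\ge c\,\Psi(\mathcal B)-C\sigma^2/n.$$

Condition (3) implies $d\ge4\rho$, so Lemma 5 also gives $\mathrm{Err}(\mathcal B)\ge\sigma^2/(64n)$. A suitable convex combination of the two bounds proves the theorem. ∎
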